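# The Cost of Stable Interference Compensation in Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the users of a wireless network can compensate each other for interference so that no group prefers to leave. Utility is transferable, and users outside a departing group transmit at full power. For single channel power control with positive minimum powers, stable compensation exists in every network exactly when the utility has relative risk aversion at least one. The payments can then be computed from the interference prices of Huang, Berry and Honig. For nonnegative utilities such as the Shannon rate, a subsidy may be needed. If full power transmission attains a fraction $\eta$ of the optimal total utility, the worst-case ratio of the stabilizing budget to that optimum is the root $c\in[1,e]$ of $c(1-\ln c)=\eta$. When utility is rate and users can also choose spreading sequences, a subsidy of one nat per user always suffices, and no constant below half a bit does. With arbitrary codes, and outsiders modeled as white Gaussian noise, $\ln(2e)$ nats per user suffice. These constants do not depend on the number of users, the channel gains or the power limits.

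## I. Introduction

Efficient use of a shared wireless channel requires some users to reduce their power for the benefit of others. In an ad hoc network no authority can order them to do so, and they must be given a reason to take part. Huang, Berry and Honig [1] showed how to coordinate powers by exchanging interference prices. Their asynchronous distributed pricing (ADP) algorithm and its successors [2], [3] take the users' participation as given. This paper asks whether actual compensation can make participation worthwhile for every group of users and, when it cannot, how large a subsidy is required.

We study this question through the core of a coalitional game. For power control, the answer depends on the coefficient of relative risk aversion $\rho$ used in [1] to analyze convergence. The core is nonempty in all single channel networks with positive minimum powers exactly when $\rho\ge1$. The game is always convex exactly when $1\le\rho\le2$, which is the Type I condition of [1]. The Shannon rate has $\rho<1$. For it, and for every continuous increasing utility that vanishes at zero, we determine the exact worst-case subsidy as a function of the gain from cooperation. It can approach $e-1$ times the entire network utility.

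We then show that for rate utilities this multiplicative gap is a limitation of power control. If users may choose spreading sequences, a constant subsidy per user suffices. The same holds for the capacity region of the Gaussian interference channel, although that region is unknown. In both cases a departing group may use the same techniques as the full network.

The core has been shown to be nonempty for the Gaussian multiple access channel [4] and for receivers that decode jointly [5], and it can be empty when transmitters share messages [5]. Approximate cores for particular beamforming schemes are studied in [6]. Here the users share neither messages nor received signals. In economics, cores with externalities are known to be nonempty under convexity assumptions [7]–[9], but can be empty in general [10]. Sum rate maximization is not convex. The best earlier bound we know that applies to it is the factor $\sqrt M$ for superadditive games with $M$ players [11]. We replace this by the sharp constant $e$.

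Several of our tools have earlier sources. The sufficient conditions on $\rho$ adapt the Lindahl argument of [7], [8], in the logarithmic variables of [12], and the lattice methods of [13]. The constant $e$ is closely related to the theorem of Simonyi, Tardos and Zsbán [14] that the fractional chromatic number of a digraph exceeds its directed local version by a factor whose supremum is $e$. We adapt their random selection of colors to coalitions with continuous powers, and extend their extremal digraphs to obtain the dependence on $\eta$. The use of subspaces in general position is suggested by local coloring schemes for index coding [15]. Our bounds additionally control the resulting rate loss at finite power, uniformly over all networks.

Power control is treated in Sect. II, and spreading and coding in Sect. III. Sect. IV gives numerical examples and Sect. V concludes. The longer proofs are in the Appendix.

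## II. Networks with Power Control

We use the single channel model of [1]. The users form a set $\mathcal M=\{1,\dots,M\}$. User $i$ chooses a power $p_i\in\mathcal P_i=[P_i^{\min},P_i^{\max}]$ and has signal-to-interference plus noise ratio (SINR)

$$\gamma_i(\boldsymbol p)=\frac{h_{ii}p_i}{N_i},\qquad N_i=n_0+\sum_{j\ne i}h_{ji}p_j. \tag{1}$$

Here $n_0>0$, $h_{ii}>0$ and $h_{ji}\ge0$, and any fixed spreading factor is absorbed into the cross gains. The utility $u_i(\gamma_i)$ is continuous and increasing on the range of feasible SINRs. We abbreviate $u_i(\gamma_i(\boldsymbol p))$ to $u_i(\boldsymbol p)$.

Suppose that a *coalition* $S\subseteq\mathcal M$ withdraws and cooperation among the others ends. Each outsider then transmits at full power. This is both its dominant strategy and the worst case for $S$. Let $\mathcal P(S)$ be the set of feasible profiles with $p_j=P_j^{\max}$ for all $j\notin S$. The coalition can secure

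$$v(S)=\max_{\boldsymbol p\in\mathcal P(S)}\sum_{i\in S}u_i(\boldsymbol p). \tag{2}$$

In particular, $v(\mathcal M)$ is the optimal total utility sought in [1].

Let $x_i$ be user $i$'s utility plus its net compensation. The smallest budget that keeps every coalition is

$$v^*=\min\Big\{\sum_{i\in\mathcal M}x_i:\ \sum_{i\in S}x_i\ge v(S)\ \text{ for all } S\Big\}. \tag{P}$$

The *core* is the set of feasible $\boldsymbol x$ with total $v(\mathcal M)$, and the subsidy $v^*-v(\mathcal M)$ is the *cost of stability* [11].

Weights $\delta_S\ge0$ on the nonempty coalitions are *balanced* if $\sum_{S\ni i}\delta_S=1$ for every $i$. Linear programming duality gives the Bondareva–Shapley formula [16].

**Lemma 1:** The value of Problem P is

$$v^*=\max_{\boldsymbol\delta\text{ balanced}}\ \sum_S\delta_Sv(S), \tag{3}$$

and the maximum is attained at rational weights.

The weights cannot simply be used as time fractions, since $\sum_S\delta_S$ may be much larger than one.

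### A. Compensation from the ADP Prices

In this subsection $P_i^{\min}>0$, and each $u_i$ is twice continuously differentiable on $(0,\infty)$ with $u_i'>0$. Let $\rho_i(\gamma)=-\gamma u_i''(\gamma)/u_i'(\gamma)$. In the ADP algorithm user $j$ announces the price

$$\pi_j=-\frac{\partial u_j}{\partial N_j}=\frac{\gamma_ju_j'(\gamma_j)}{N_j}. \tag{4}$$

At a fixed point $(\boldsymbol p^*,\boldsymbol\pi^*)$, (4) holds and each $p_i^*$ maximizes $u_i(p_i,p^*_{-i})-p_i\sum_{j\ne i}\pi_j^*h_{ij}$ over $\mathcal P_i$. The nominal payment from $i$ to $j$ is therefore $a_{ij}=\pi_j^*h_{ij}p_i^*$.

Collecting these payments can drive users away, as Sect. IV shows. Instead we reverse each payment and multiply it by the transmitter's logarithmic back-off $b_i=\ln(P_i^{\max}/p_i^*)$.

**Proposition 1:** If $\rho_i\ge1$ for all $i$, then at any fixed point of the ADP algorithm the payoffs

$$x_i=u_i(\boldsymbol p^*)+\sum_{j\ne i}\big(b_ia_{ij}-b_ja_{ji}\big) \tag{5}$$

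lie in the core.

Transmitter $i$ can compute its claim $b_ia_{ij}$ from information that it already uses in the algorithm.

A stronger property is *convexity* of the game, meaning that $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$. In a convex game, admitting users in any order and giving each its marginal contribution yields a point of the core [17].

**Theorem 1:** Let $u$ be twice continuously differentiable on $(0,\infty)$ with $u'>0$ and risk aversion $\rho$. Consider all single channel networks with positive minimum powers in which every utility is a positive multiple of $u$.

(a) The core is nonempty in all these networks if and only if $\rho(\gamma)\ge1$ for all $\gamma>0$.

(b) The game is convex in all these networks if and only if $1\le\rho(\gamma)\le2$ for all $\gamma>0$.

Both results are proved in Appendix A. The sufficiency statements also hold when the users have different utilities.

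### B. Cost of Stability for Nonnegative Utilities

We now assume only that the utilities are continuous, increasing and nonnegative, with $v(\mathcal M)>0$. Minimum powers may be zero. Let

$$U_0=\sum_iu_i(\boldsymbol P^{\max}),\qquad \eta=U_0/v(\mathcal M),$$

so that $\eta$ is the *efficiency* of the non-cooperative outcome. Let $c(\eta)$ be the unique root in $[1,e]$ of $c(1-\ln c)=\eta$.

**Theorem 2:** (a) In every single channel network with such utilities,
$$v^*\le c(\eta)\,v(\mathcal M)\le e\,v(\mathcal M).$$

(b) Let $u$ be continuous and strictly increasing on $[0,\infty)$ with $u(0)=0$, and let $\eta\in[0,1]$. There is a sequence of networks, with all utilities equal to $u$, along which the efficiency tends to $\eta$ and $v^*/v(\mathcal M)\to c(\eta)$. For $u(\gamma)=\ln(1+\gamma)$, the nonzero cross gains can be held at any fixed fraction $g\in(0,1]$ of the direct gain.

Scaling a solution of Problem P shows that, with no subsidy, every coalition can be given a fraction $1/c(\eta)$ of its value. Note also that $c(\eta)-1\sim\sqrt{2(1-\eta)}$ as $\eta\to1$. The subsidy needed to sustain cooperation can therefore be an arbitrarily large multiple of the gain from cooperation.

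Part (a) follows by merging the plans of overlapping coalitions.

**Lemma 2:** Let $\boldsymbol\delta$ be balanced, $\boldsymbol p^S\in\mathcal P(S)$ for each $S$, and $t\ge0$. There is a random feasible profile $\boldsymbol p$ such that for all $i$,

$$\mathbb E\,u_i(\boldsymbol p)\ge e^{-t}\Big(u_i(\boldsymbol P^{\max})+t\sum_{S\ni i}\delta_Su_i(\boldsymbol p^S)\Big). \tag{6}$$

*Proof:* Let $\xi_S$ be independent Poisson variables with means $t\delta_S$. Let $\boldsymbol p$ be the component-wise minimum of $\boldsymbol P^{\max}$ and all $\boldsymbol p^S$ with $\xi_S\ge1$. A coalition that does not contain $i$ leaves $p_i$ unchanged and can only reduce $N_i$.

With probability $e^{-t}$, all coalitions containing $i$ have count zero, and then $u_i(\boldsymbol p)\ge u_i(\boldsymbol P^{\max})$. For each $S\ni i$, with probability $t\delta_Se^{-t}$ we have $\xi_S=1$ while all other coalitions containing $i$ have count zero. Then $u_i(\boldsymbol p)\ge u_i(\boldsymbol p^S)$. These events are disjoint, and elsewhere $u_i\ge0$. ∎

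Choosing optimal weights and profiles and summing (6) over the users gives

$$v(\mathcal M)\ge e^{-t}(U_0+tv^*). \tag{7}$$

With $c=v^*/v(\mathcal M)\ge1$ and $t=\ln c$, this reads $c(1-\ln c)\ge\eta$. The left side is decreasing on $[1,\infty)$, which proves part (a).

Part (b), proved in Appendix B, uses the following *site networks*. There are $m$ receiver sites, and each user has a set $A$ of $d$ sites. Its transmitter has gain $g$ to every receiver at a site in $A$ and causes no other interference. Direct gains are one, $\mathcal P_i=[0,1]$, and $n_0=1/s$ with $s\ge1$. There are two kinds of users:

- $M_e$ *exposed* users have a receiver at a site $k\notin A$. Every pair $(k,A)$ occurs equally often.
- $M_s$ *sheltered* users have a receiver away from all sites. Every set $A$ occurs equally often.

The exposed users correspond to the vertices of the universal digraphs in [14]. The sheltered users are added to control $\eta$.

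### C. Multiple Channels

With $K$ channels and a total power constraint for each user, no single power allocation by the outsiders is worst for every coalition. Let $u_i=\sum_ku_i^k(\gamma_i^k)$ as in [1], and define $v(S)=\max_{\boldsymbol p_S}\min_{\boldsymbol p_{-S}}\sum_{i\in S}u_i(\boldsymbol p)$.

**Proposition 2:** Suppose that minimum powers are zero, and that each $u_i^k$ is nonnegative and continuous on $[0,\infty)$. Suppose also that on $(0,\infty)$ it is twice continuously differentiable, with positive derivative and risk aversion at most two. Then $v^*\le e\,v(\mathcal M)$ for every $K$.

This covers the Shannon rate. The proof is in Appendix C.

## III. Networks with Spreading and Coding

We return to a single channel, take utility to be rate in nats per complex symbol, and set $P_i^{\min}=0$ and $P_i=P_i^{\max}$. Each coalition now has a compact rate region $\mathcal R(S)\subset\mathbb R^S$, and $v(S)$ is its largest sum rate. Problem P and Lemma 1 are unchanged.

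We say that the regions *merge with loss $\Delta$* if, for all rational balanced weights and all $\boldsymbol R^S\in\mathcal R(S)$, some $\boldsymbol R\in\mathcal R(\mathcal M)$ satisfies

$$R_i\ge\sum_{S\ni i}\delta_SR_i^S-\Delta\qquad\text{for all } i. \tag{8}$$

By Lemma 1 this implies $v^*\le v(\mathcal M)+M\Delta$.

The factor $e$ in Lemma 2 arises because the coalitions containing a user collide in some time slots and leave others unused. We avoid this by giving each coalition a random subspace of signal space. Subspaces in general position whose dimensions sum to $n$ span $\mathbb C^n$, so no dimension is lost. They are not orthogonal, but the following lemma bounds the effect of this.

Discard coalitions of weight zero, and choose $n$ so that each $n_S=\delta_Sn$ is an integer. Independently for each $S$, draw $n_S$ independent uniform unit vectors in $\mathbb C^n$ and orthonormalize them by Gram–Schmidt. Call the resulting $n\times n_S$ matrix $U_S$. Since the weights are balanced, the matrix $V_i=[U_S]_{S\ni i}$ is $n\times n$ for every user.

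**Lemma 3:** For every $i$, $\ \mathbb E\ln\det(V_i^\dagger V_i)\ge-(n-1)$.

*Proof:* Let $W$ be the matrix of the $n$ unit vectors from which $V_i$ was built. Then $W=V_iT$, where $T$ is triangular with diagonal entries in $(0,1]$. Hence $|\det V_i|\ge|\det W|$.

Now $|\det W|^2$ is the product of the squared distances from each column to the span of the earlier ones. When that span has codimension $k<n$, the squared distance has the Beta$(k,n-k)$ distribution, whose expected logarithm is $-\sum_{l=k}^{n-1}1/l$. Summing over $k=1,\dots,n-1$ gives $-(n-1)$. ∎

### A. Spreading Sequences

Over a block of $n$ symbols, let user $j$ send a Gaussian vector with covariance $0\preceq Q_j\preceq P_jI$. The eigenvectors of $Q_j$ are its spreading sequences, and the eigenvalues are their powers. With interference treated as noise,

$$R_i=\frac1n\ln\det\big(I+h_{ii}Q_iN_i^{-1}\big),\qquad N_i=n_0I+\sum_{j\ne i}h_{ji}Q_j. \tag{9}$$

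Diagonal covariances give time-shared power control. For an outsider, $Q_j=P_jI$ is again both dominant and worst for the others. Let $\mathcal R(S)$ be the closure of the set of rate vectors $(R_i)_{i\in S}$, over all block lengths and all covariances with $Q_j=P_jI$ for $j\notin S$.

**Theorem 3:** (a) In the spreading model the regions merge with loss $1$. Hence the cost of stability is at most one nat per user in every network.

(b) For each $\Delta<\frac12\ln2$ there is a network whose cost of stability in this model exceeds $\Delta$ per user.

The proof is in Appendix D. If coalition $S$ would use positive definite $n_S\times n_S$ covariances $Q_j^S$, the merged covariance is given explicitly by

$$Q_j^{-1}=P_j^{-1}I+\sum_{S\ni j}U_S\big((Q_j^S)^{-1}-P_j^{-1}I\big)U_S^\dagger. \tag{10}$$

Each user needs only the plans of the coalitions to which it belongs.

### B. Arbitrary Codes

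A departing coalition might do better by decoding interference or by aligning it with structured codes. To allow every such scheme, consider the Gaussian interference channel

$$Y_i=\sum_j\alpha_{ji}X_j+Z_i,\qquad |\alpha_{ji}|^2=h_{ji},\qquad Z_i\sim\mathcal{CN}(0,n_0),$$

with average power constraints $P_j$. We assume that each outsider $j\notin S$ sends independent white Gaussian noise of power $P_j$. Let $\mathcal R(S)$ be the capacity region of the resulting interference channel for $S$.

**Theorem 4:** These capacity regions merge with loss $\ln(2e)$. Hence the cost of stability is at most $\ln(2e)$ nats, which is less than $2.45$ bits, per user, for all $M$, all complex gains and all power limits.

The proof is in Appendix E. Each user transmits a white Gaussian vector, so that it appears to other coalitions exactly as the noise they planned for. A public offset lets the receivers in each of its own coalitions convert this vector into the input that the coalition prescribed. The offset resembles the dither in lattice coding [18], and the rate loss is the information that it reveals.

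### C. Compensation without Payments

Inequalities (6) and (8) hold for each user separately. They therefore give stability guarantees even when utility cannot be transferred, as shown in Appendix F.

**Corollary 1:** (a) In the setting of Theorem 2(a), allow all coalitions to time-share among power profiles. There is a schedule such that no coalition can give each of its members more than $e$ times its utility under that schedule.

(b) In the spreading model there is an $\boldsymbol R\in\mathcal R(\mathcal M)$ such that no coalition can give each member $i$ a rate above $R_i+1$. In the model of Theorem 4 the same holds with $R_i+\ln(2e)$.

## IV. Numerical Examples

First consider two users, where only user 1 causes interference. Let $n_0$ and all nonzero gains equal one, $\mathcal P_1=[1/2,9]$, $u_1=\ln\gamma_1$ and $u_2=2\ln\gamma_2$. The optimum has $p_1^*=1$ and $\pi_2^*=1$. Relative to full power, user 1 loses $\ln9\approx2.20$ and user 2 gains $2\ln5\approx3.22$.

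Collecting the nominal payment raises user 1's loss to $3.20$, so user 1 leaves. If user 2 instead buys the interference reduction at the price $\pi_2^*$, it pays $8$ and leaves. Under (5) it pays $\ln 9$, which exactly compensates user 1 and leaves user 2 a gain of $1.02$.

Next consider ten radios with a link from each to every other, so that $M=90$. A transmitter overwhelms the receivers of its own radio and causes no other interference. This is the site network with $m=10$, $d=1$, $M_s=0$ and $g\to\infty$. Let $L=\ln(1+s)$ be the rate of a link without interference.

With power control, the best choice is for five radios to send to the other five, giving $25L$. However, the $18$ links at any one radio can secure $9L$ by silencing that radio's transmitters. Each link is in two such coalitions, so $v^*\ge45L$. The subsidy is thus at least $184$ nats when $s$ is $40$ dB, and at least $368$ nats at $80$ dB. With spreading it is at most $90$ nats at every $s$.

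## V. Conclusions

We have characterized the utilities for which single channel power control always admits stable compensation, and found the exact worst-case cost of stability for nonnegative utilities. For rate utilities, spreading or coding reduces this cost to a constant per user.

The best constant for spreading lies between $\frac12\ln2$ and $1$ nat, and we have not determined it. For arbitrary codes we do not know whether any subsidy is necessary. Our bounds for $\rho<1$ establish existence and do not give an efficient method for solving Problem P. Finally, we have assumed that utilities are known and that a departure ends cooperation among the remaining users. Misreporting and free riding require a separate analysis.

## Appendix

### A. Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Put $y_i=\ln p_i$. The function $\ln\gamma_i$ is concave in $\boldsymbol y$, and $z\mapsto u_i(e^z)$ is increasing and concave because $\rho_i\ge1$. Hence $u_i$ is concave in $\boldsymbol y$.

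At the fixed point, $\partial u_i/\partial y_j=-a_{ji}$ for $j\ne i$. For a feasible $\boldsymbol p$, let $z_i=\ln(p_i/p_i^*)$. The first order condition for user $i$'s power gives $z_i\,\partial u_i/\partial y_i\le z_i\sum_{j\ne i}a_{ij}$. By concavity,

$$u_i(\boldsymbol p)\le u_i(\boldsymbol p^*)+\sum_{j\ne i}(z_ia_{ij}-z_ja_{ji}).$$

If $\boldsymbol p\in\mathcal P(S)$, then $z_i\le b_i$ for all $i$, with equality outside $S$. When we sum over $S$, the terms internal to $S$ cancel, both here and in (5). Therefore

$$\sum_{i\in S}u_i(\boldsymbol p)\le\sum_{i\in S}u_i(\boldsymbol p^*)+\sum_{i\in S,\,j\notin S}(b_ia_{ij}-b_ja_{ji})=\sum_{i\in S}x_i.$$

Also $\sum_ix_i=\sum_iu_i(\boldsymbol p^*)\le v(\mathcal M)$, so $\boldsymbol x$ is in the core. ∎

*Theorem 1, sufficiency.* When $\rho\ge1$ the utilities are strictly concave, and an optimal profile gives a fixed point of the ADP algorithm [1, Lemma 2]. Thus (a) follows from Proposition 1.

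For (b), regard $u_i$ as a function of $p_i$ and $N_i$. Then

$$\frac{\partial^2u_i}{\partial p_i\,\partial N_i}=\frac{h_{ii}u_i'}{N_i^2}(\rho_i-1),\qquad \frac{\partial^2u_i}{\partial N_i^2}=\frac{\gamma_iu_i'}{N_i^2}(2-\rho_i). \tag{11}$$

For $\rho_i\in[1,2]$ all cross derivatives in $\boldsymbol p$ are nonnegative, so $u_i$ is supermodular.

Let $\boldsymbol p$ and $\boldsymbol p'$ be optimal for $S$ and $T$. Their component-wise minimum $\boldsymbol p\wedge\boldsymbol p'$ lies in $\mathcal P(S\cup T)$, and their maximum $\boldsymbol p\vee\boldsymbol p'$ lies in $\mathcal P(S\cap T)$. For $i\in S\cap T$, supermodularity gives
$$u_i(\boldsymbol p)+u_i(\boldsymbol p')\le u_i(\boldsymbol p\wedge\boldsymbol p')+u_i(\boldsymbol p\vee\boldsymbol p').$$
For $i\in S\setminus T$, passing from $\boldsymbol p$ to $\boldsymbol p\wedge\boldsymbol p'$ preserves $p_i$ and does not raise $N_i$, so $u_i(\boldsymbol p)\le u_i(\boldsymbol p\wedge\boldsymbol p')$. The case $i\in T\setminus S$ is symmetric. Adding these inequalities proves convexity.

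*Theorem 1, necessity.* Suppose $\rho(\gamma_0)<1$. Then $\phi(z)=u(\gamma_0e^z)$ is strictly convex on some interval $[-\epsilon,\epsilon]$, and $D=\phi(\epsilon)+\phi(-\epsilon)-2\phi(0)>0$. Take three users, indexed modulo 3, with utility $u$, $\mathcal P_i=[e^{-\epsilon},1]$, $h_{ii}=\gamma_0$, $h_{i+1,i}=1$ and no other cross gains.

At $n_0=0$, user $i$ receives $\phi(y_i-y_{i+1})$. The total is convex in $\boldsymbol y$ and is maximized at a vertex of the cube, so $v(\mathcal M)=3\phi(0)+D$. The pair $\{i,i+1\}$ secures $2\phi(0)+D$ by taking $y_i=0$ and $y_{i+1}=-\epsilon$. Weights $1/2$ on the pairs give $v^*\ge3\phi(0)+3D/2$. By continuity, the core is empty for small $n_0>0$. Convex games have nonempty cores [17], so $\rho\ge1$ is necessary in (b) as well.

Now suppose $\rho(\gamma_0)>2$. By (11), $\psi(N)=u(\gamma_0/N)$ is strictly concave on $[1-2\epsilon,1]$ for some $\epsilon\in(0,1/3)$. Take three users with $\mathcal P_i=[1-3\epsilon,1]$, $h_{ii}=\gamma_0$, $h_{21}=h_{31}=n_0=1/3$ and no other cross gains. Let their utilities be $u$, $\theta u$ and $\theta u$. As $\theta\to0$,

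$$v(\{1,2\})+v(\{1,3\})-v(\{1\})-v(\mathcal M)\to2\psi(1-\epsilon)-\psi(1)-\psi(1-2\epsilon)>0.$$

So the game is not convex for small $\theta>0$. ∎

### B. Proof of Theorem 2(b)

Fix a rational $\beta\in[0,1]$. Take a site network with $d\ge2$, $m=d^2$, and multiplicities chosen so that $M_s=\beta M_e/d$. Measure utility in units of $u(s)$.

Let $S_k$ consist of the users whose receiver is at site $k$ and the users with $k\in A$. Silencing the latter shows that $v(S_k)\ge M_e/m$. A sheltered user alone has value one. Each exposed user is in $d+1$ of the sets $S_k$, and each sheltered user is in $d$. Weights $1/(d+1)$ on the sets $S_k$ and on the sheltered singletons are therefore balanced, and

$$v^*\ge\frac{M_e+M_s}{d+1}. \tag{12}$$

Next fix a profile and a threshold $z>0$. Call a user *loud* if its power exceeds $z$. Call a site *clean* if it lies in the set $A$ of no loud user. Call a user *served* if it is loud and is either sheltered or has its receiver at a clean site.

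The set $A$ of a served user avoids all clean sites. If a fraction $q$ of the sites is clean, the number of served users is thus at most

$$M_e\,q\,\frac{\binom{m-qm}{d}}{\binom{m-1}{d}}+M_s\frac{\binom{m-qm}{d}}{\binom md}\le\Big(\frac m{m-1}\Big)^d\frac{M_e}{d}(dq+\beta)e^{-dq}\le\Big(\frac m{m-1}\Big)^d\frac{M_e}{d}e^{\beta-1}. \tag{13}$$

With $z=g^{-1/2}$, every unserved user has SINR at most $sg^{-1/2}$. Hence as $g\to\infty$, the limit superior of $v(\mathcal M)$ is at most the right side of (13), while $U_0\to M_s$.

Let $d\to\infty$, with $g$ sufficiently large for each $d$. After division by $M_e/d$,

$$U_0\to\beta,\qquad\liminf v^*\ge1,\qquad\limsup v(\mathcal M)\le e^{\beta-1}.$$

Inequality (7) with $t=1-\beta$ shows that in fact $v(\mathcal M)\to e^{\beta-1}$. The efficiency therefore tends to $\eta=\beta e^{1-\beta}$, and $\liminf v^*/v(\mathcal M)\ge e^{1-\beta}=c(\eta)$. Part (a) and the continuity of $c$ give convergence. These values of $\eta$ are dense in $[0,1]$, so a diagonal argument gives the remaining values.

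For $u(\gamma)=\ln(1+\gamma)$, we can instead fix $g\in(0,1]$ and let $s\to\infty$. Let $\hat p_i$ be the maximum of $1/s$ and the powers of user $i$'s interferers. Then $\gamma_i\le p_i/(g\hat p_i)$, so

$$u(\gamma_i)\le\ln(1+1/g)+\int_{1/s}^1\mathbf 1\{i\text{ is served at threshold }z\}\,\frac{dz}z.$$

Summing over $i$ and dividing by $u(s)$ gives the same limiting bound on $v(\mathcal M)$. At full power an exposed user has SINR at most $1/g$, so again $U_0\to M_s$ in these units. The rest of the argument is unchanged. ∎

### C. Proof of Proposition 2

Take optimal balanced weights and max–min allocations $\boldsymbol p^S=(\boldsymbol p_j^S)_{j\in S}$. The average $\bar{\boldsymbol p}_j=\sum_{T\ni j}\delta_T\boldsymbol p_j^T$ satisfies user $j$'s power constraint. Draw the counts of Lemma 2 with $t=1$. Say that user $j$ *follows* $T\ni j$ if $\xi_T=1$ and all other coalitions containing $j$ have count zero. It then uses $\boldsymbol p_j^T$. A user that follows no coalition is silent.

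Condition on the event that $i$ follows $S$, which has probability $\delta_S/e$. Each $j\in S$ either follows $S$ or is silent. Each $j\notin S$ follows a given $T\ni j$ with conditional probability at most $\delta_T$. Indeed, this probability is zero if $i\in T$, and otherwise $\xi_T$ is independent of the conditioning. The conditional mean power of such a $j$ is therefore at most $\bar{\boldsymbol p}_j$ on every channel.

By (11), each $u_i^k$ is convex and nonincreasing in the interference. Jensen's inequality shows that user $i$'s conditional mean utility is at least $u_i(\boldsymbol p^S,\bar{\boldsymbol p}_{-S})$. Since utilities are nonnegative,

$$v(\mathcal M)\ge\frac1e\sum_S\delta_S\sum_{i\in S}u_i(\boldsymbol p^S,\bar{\boldsymbol p}_{-S})\ge\frac1e\sum_S\delta_Sv(S)=\frac{v^*}e.\qquad∎$$

### D. Proof of Theorem 3

*Part (a).* The regions are compact, and block diagonal concatenation shows that they are convex. By approximation, we may assume that each $\boldsymbol R^S$ is attained by positive definite covariances $Q_j^S$, where $Q_j^S=P_jI$ for $j\notin S$. By repeating blocks and choosing $n$ suitably, we may assume that these have size $n_S=\delta_Sn$. A superscript $S$ will denote a quantity under coalition $S$'s plan.

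Put $D_j^S=(Q_j^S)^{-1}-P_j^{-1}I\succeq0$, and define $Q_j$ by (10). Then $0\prec Q_j\preceq P_jI$, so $Q_j$ is feasible. For positive definite $A$ and $B$ we have

$$U^\dagger AU\preceq B\iff A^{-1}\succeq UB^{-1}U^\dagger, \tag{14}$$

since both sides say that $A^{1/2}UB^{-1/2}$ has operator norm at most one.

Because $I\succeq U_SU_S^\dagger$, (10) gives

$$Q_j^{-1}\succeq U_S(Q_j^S)^{-1}U_S^\dagger \tag{15}$$

for all $j$ and $S$, including $j\notin S$. By (14), $U_S^\dagger Q_jU_S\preceq Q_j^S$, and hence $U_S^\dagger N_iU_S\preceq N_i^S$. Applying (14) again,

$$N_i^{-1}\succeq U_S(N_i^S)^{-1}U_S^\dagger. \tag{16}$$

Let $E_i=(Q_i^{-1}+h_{ii}N_i^{-1})^{-1}$, so that $nR_i=\ln\det Q_i-\ln\det E_i$. Combining (15) and (16) and using (14) gives $U_S^\dagger E_iU_S\preceq E_i^S$.

Fischer's inequality [19] states that the determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks. Since $V_i$ is square, it gives

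$$\det E_i\cdot\det(V_i^\dagger V_i)=\det(V_i^\dagger E_iV_i)\le\prod_{S\ni i}\det E_i^S.$$

With $D_i=\operatorname{diag}(D_i^S)_{S\ni i}$, it also gives

$$\det Q_i^{-1}=\det\big(P_i^{-1}I+D_i^{1/2}V_i^\dagger V_iD_i^{1/2}\big)\le\prod_{S\ni i}\det(Q_i^S)^{-1}.$$

Together these yield

$$nR_i\ge\sum_{S\ni i}n_SR_i^S+\ln\det(V_i^\dagger V_i).$$

The vector $\mathbb E\boldsymbol R$ lies in the compact convex set $\mathcal R(\mathcal M)$. By Lemma 3 it satisfies (8) with $\Delta=1$.

*Part (b).* Take the site network with $d=1$, $M_s=0$, and one user $(k,l)$ for each ordered pair of distinct sites. This user receives at $k$ and interferes at $l$, and $M=m(m-1)$. The coalitions in (12) give $v^*\ge\frac M2\ln(1+s)$.

Fix $\epsilon>0$ and let $g\ge4/(s\epsilon^3)$. Consider any block length $n$ and any feasible covariances. All receivers at site $k$ have the same noise plus interference covariance $N_k$. Put $W_k=(sN_k)^{-1}\preceq I$. Let $\Pi_k$ project onto the eigenspaces of $W_k$ with eigenvalue at least $\epsilon$, and let $\Pi_k^\perp=I-\Pi_k$. Then $W_k\preceq\Pi_k+\epsilon I$.

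Let $Q$ be the covariance of user $(k,l)$. Since $gQ\preceq N_l$, we have $\|Q^{1/2}\Pi_l\|^2\le1/(gs\epsilon)\le\epsilon^2/4$. Since $\|Q\|\le1$, the matrix
$$Q-\Pi_l^\perp Q\Pi_l^\perp=Q\Pi_l+\Pi_lQ\Pi_l^\perp$$
has norm at most $\epsilon$. Hence $Q\preceq\Pi_l^\perp+\epsilon I$.

Adding $s\epsilon I$ to a matrix that dominates $I$ raises its log determinant by at most $ns\epsilon$. Using this twice,

$$nR_{(k,l)}=\ln\det(I+sW_k^{1/2}QW_k^{1/2})\le\ln\det(I+s\Pi_l^\perp W_k\Pi_l^\perp)+ns\epsilon\le\ln\det(I+sF_{kl})+2ns\epsilon,$$

where $F_{kl}=\Pi_l^\perp\Pi_k\Pi_l^\perp$.

The rank of $F_{kl}$ is at most $(\operatorname{rank}\Pi_k+n-\operatorname{rank}\Pi_l)/2$, so these ranks sum to at most $Mn/2$. With $\bar\Pi=\frac1m\sum_k\Pi_k$, the traces sum to $m^2\operatorname{tr}(\bar\Pi-\bar\Pi^2)\le m^2n/4$. List the nonzero eigenvalues of all the $F_{kl}$, and pad the list with zeros to length $Mn/2$. Concavity of the logarithm then gives, uniformly in $n$,

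$$\frac1M\sum_{k\ne l}R_{(k,l)}\le\frac12\ln\Big(1+\frac{sm}{2(m-1)}\Big)+2s\epsilon.$$

Taking $\epsilon=s^{-2}$ and letting $m,s\to\infty$ shows that $\liminf\,(v^*-v(\mathcal M))/M\ge\frac12\ln2$. ∎

### E. Proof of Theorem 4

We use two standard facts about interference channels [20], [21, Chs. 4 and 6]. First, the capacity region is the closure of the nonnegative rate vectors satisfying $nR_i\le I(X_i;Y_i)$, over all $n$ and all independent input blocks $X_j\in\mathbb C^n$ with $\mathbb E\|X_j\|^2\le nP_j$. Second, by coded time sharing, the rates $\frac1nI(X_i;Y_i\mid C)$ are achievable whenever the input blocks are independent given a random variable $C$ and meet the power constraints on average over $C$.

By approximation and repetition, assume that coalition $S$ has independent inputs $X_j^S\in\mathbb C^{n_S}$, $j\in S$, with $\mathbb E\|X_j^S\|^2\le n_SP_j$ and $I(X_i^S;Y_i^S)\ge n_SR_i^S$. Take these inputs independent across coalitions and independent of $U=(U_S)_S$. Stack user $j$'s inputs into $\tilde X_j=(X_j^S)_{S\ni j}\in\mathbb C^n$, so that $\mathbb E\|\tilde X_j\|^2\le nP_j$.

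Let the transmitted blocks be $X_j\sim\mathcal{CN}(0,P_jI_n)$, independent of each other and of all the above. Define

$$C_j=\tilde X_j-V_j^\dagger X_j,\qquad C=(U,C_1,\dots,C_M),$$

and write $C_j^S=X_j^S-U_S^\dagger X_j$ for the blocks of $C_j$. Given $U$, the triples $(\tilde X_j,X_j,C_j)$ are independent across users. Thus the $X_j$ are independent given $C$, and the rates $R_i=\frac1nI(X_i;Y_i\mid C)$ are achievable. Since $\tilde X_i$ is a function of $(X_i,C)$,

$$nR_i\ge I(\tilde X_i;Y_i\mid C)=I(\tilde X_i;Y_i,C)-I(\tilde X_i;C). \tag{17}$$

For each $S\ni i$, receiver $i$ can form from $(Y_i,C)$ the vector

$$U_S^\dagger Y_i+\sum_{j\in S}\alpha_{ji}C_j^S=\sum_{j\in S}\alpha_{ji}X_j^S+U_S^\dagger\Big(Z_i+\sum_{j\notin S}\alpha_{ji}X_j\Big).$$

Given $U$ and all the $\tilde X_j$, the last term is white Gaussian with variance $n_0+\sum_{j\notin S}h_{ji}P_j$. So this vector has the same joint law with $X_i^S$ as the output $Y_i^S$ of the coalition's own channel. The blocks of $\tilde X_i$ are independent, and the chain rule and data processing give

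$$I(\tilde X_i;Y_i,C)\ge\sum_{S\ni i}I(X_i^S;Y_i,C)\ge\sum_{S\ni i}n_SR_i^S. \tag{18}$$

It remains to bound the information revealed by $C$. By the independence noted above,

$$I(\tilde X_i;C)=I(\tilde X_i;C_i\mid U)=\mathsf h(C_i\mid U)-\mathsf h(V_i^\dagger X_i\mid U),$$

where $\mathsf h$ is differential entropy. The columns of $V_i$ have unit length, so $\mathbb E\|C_i\|^2\le2nP_i$. The first entropy is therefore at most $n\ln(2\pi eP_i)$. The second equals $n\ln(\pi eP_i)+\mathbb E\ln\det(V_i^\dagger V_i)$. Lemma 3 now gives $I(\tilde X_i;C)\le n\ln(2e)$. Substituting this and (18) into (17) proves (8) with $\Delta=\ln(2e)$. ∎

### F. Proof of Corollary 1

Scarf's theorem [22] states the following. Let the sets $\mathcal V(S)\subset\mathbb R^S$ be nonempty, closed, bounded above and closed under decreasing coordinates. Suppose that $\boldsymbol x\in\mathcal V(\mathcal M)$ whenever there are balanced weights with $\boldsymbol x_S\in\mathcal V(S)$ for every $S$ of positive weight. Then there is an $\boldsymbol x\in\mathcal V(\mathcal M)$ such that no $\mathcal V(S)$ contains a vector exceeding $\boldsymbol x_S$ in every coordinate.

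For (b), let $\Delta$ be the merging loss. Set $\mathcal V(S)=\mathcal R(S)-\mathbb R_+^S$ for $S\ne\mathcal M$, and $\mathcal V(\mathcal M)=\mathcal R(\mathcal M)+\Delta\mathbf 1-\mathbb R_+^M$. Scarf's condition is trivial if $\delta_{\mathcal M}>0$. Otherwise, pass to a vertex of the polytope of balanced weights whose support lies in that of $\boldsymbol\delta$. This vertex is rational, and the condition follows from (8). The resulting $\boldsymbol x$ satisfies $\boldsymbol x\le\boldsymbol R+\Delta\mathbf 1$ for some $\boldsymbol R\in\mathcal R(\mathcal M)$. Since $\mathcal R(S)\subseteq\mathcal V(S)$ for every $S$, this $\boldsymbol R$ has the stated property.

For (a), let $\mathcal R(S)$ be the convex hull of the utility vectors available to $S$, and replace $\mathcal V(\mathcal M)$ by $e\mathcal R(\mathcal M)-\mathbb R_+^M$. Scarf's condition follows from Lemma 2 with $t=1$, after drawing each $\boldsymbol p^S$ independently from that coalition's schedule. The conclusion follows in the same way. ∎
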